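# Rounds versus copies for learning low-fidelity stabilizers in Clifford bases

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schubr learns an $n$-qubit stabilizer state under correlated diagonal noise by certified filtering, in which each stabilizer found is used to postselect later copies. When all target-signed stabilizer expectations are at least $\mu$, that learner makes $O(1+\log(1/\mu))$ successive filtering attempts and then $O(n)$ further adaptive steps. We determine how far this adaptivity can be reduced at weak signal. Suppose that each copy is measured in one Clifford basis and that $2^{-n^{1/4}}\le\mu\le n^{-1-\varepsilon}$ for fixed $\varepsilon>0$. For every fixed $r\ge2$, exact recovery in $r$ rounds takes $\Theta(n\mu^{-2}\log^{(r-1)}n)$ copies, where $\log^{(r-1)}$ is the iterated logarithm. A budget of $O(n/\mu^2)$ copies can be met in $\log^*n$ rounds and requires $\log^*n-O(1)$ rounds. The upper bound covers all positive-spectrum diagonal inputs and uses exponential classical time. The lower bound is unconditional and already holds for white noise. It applies to every Clifford-basis strategy, whether or not it filters. Its main step is a stability lemma for spread measures on stabilizer codes, which remains valid after the learner has identified some stabilizers.

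**Keywords.** stabilizer states; single-copy measurements; rounds of adaptivity; sample complexity; correlated noise.

**2020 Mathematics Subject Classification.** 81P68, 68Q32, 68Q17.

## 1 Models and main results

The gains from certified filtering compound. At signal strength $\mu$, about $n/\mu^2$ copies reveal one stabilizer. Postselecting on $k$ random known stabilizers makes each further one cheaper by a factor exponential in $k$, until the noise is exhausted. A fixed budget per round therefore produces a tower of exponentials. We prove that, at weak signal, no strategy in Clifford bases does essentially better.

The learner of Schubr [1, Theorem 1.1] adds at most one constraint per attempt. It ends with the high-fidelity routine of Bittel, Eisert, Gong, Mele and Schatzki [3], which updates its basis $\Theta(n)$ times. We ask how many adaptive stages are needed, and what each omitted stage costs in copies.

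A *code* is a group $W$ of commuting signed Hermitian Paulis that does not contain $-I$. Write $\dim W=\log|W|$, and let $\Pi_W$ be its projector. The target is a code $S$ of dimension $n$. A *positive-spectrum input* [1] is a state $\rho$, diagonal in the common eigenbasis of $S$, with

$$\mathrm{Tr}(\rho P)\ge\mu\qquad(P\in S).\tag{1}$$

The learner is given $\mu>0$. The white-noise input is

$$\rho_S=\mu\Pi_S+(1-\mu)I/2^n.\tag{2}$$

A *frame* is a Lagrangian subspace $L\le\mathbb F_2^{2n}$ of Pauli labels. Measuring it means applying a Clifford circuit and reading all qubits, which gives an eigenvalue $y(P)=\pm1$ for every signed Pauli with label in $L$. Let $W\cap L$ be the subgroup of $W$ with labels in $L$. The *visibility* of $L$ is $\dim(S\cap L)$.

An *$r$-round Clifford-basis learner* measures each copy in one frame. It fixes the number of copies in a round, and all their frames, from its coins and the outcomes of earlier rounds. Its classical computation is unlimited, and discarded copies count toward its budget. It *finds $j$ stabilizers* if it outputs $j$ independent elements of $S$. The case $j=n$ is exact recovery.

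Logarithms are binary. Put $\log^{(0)}j=j$ and $\log^{(i+1)}j=\log\log^{(i)}j$, and let $\log^*n$ be the least $i$ with $\log^{(i)}n\le1$. The weak-signal range is

$$2^{-n^{1/4}}\le\mu\le n^{-1-\varepsilon}.\tag{3}$$

**Theorem 1.1 (Round lower bound).** *For each $\varepsilon>0$ there is $c>0$ with the following property. Assume (3), $j\le n$, $r\ge2$ and $\log^{(r-1)}j\ge1/c$. Let the input be (2) with uniformly random $S$. Every $r$-round Clifford-basis learner using at most*

$$c\,n\mu^{-2}\log^{(r-1)}j$$

*copies finds $j$ stabilizers with probability at most $1/10$.*

**Theorem 1.2 (Parallel filtering).** *Let $0<\mu\le1$, $j\le n$, $r\ge1$ and $\log^{(r-1)}j\ge1$. An $r$-round Clifford-basis learner finds $j$ stabilizers of every positive-spectrum input, with probability at least $2/3$, from*

$$O\big(n\mu^{-2}\log^{(r-1)}j+nj/\mu\big)$$

*copies. The implied constant is absolute. The classical time is $2^{O(n)}\mathrm{poly}(1/\mu)$.*

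**Corollary 1.3 (Exact recovery).** *Fix $\varepsilon>0$, assume (3), and consider Clifford-basis recovery of positive-spectrum inputs with success probability $2/3$ as $n\to\infty$. For fixed $r\ge2$, the $r$-round copy complexity is $\Theta_\varepsilon(n\mu^{-2}\log^{(r-1)}n)$. With $\log^*n$ rounds, $O(n/\mu^2)$ copies suffice. For any constant $B\ge1$, a learner using $Bn/\mu^2$ copies needs $\log^*n-O_{\varepsilon,B}(1)$ rounds.*

*Proof.* Take $j=n$ and note that $n^2/\mu\le n/\mu^2$. For $r=\log^*n$ we have $1<\log^{(r-1)}n\le2$. Conversely, Theorem 1.1 forces $\log^{(r-1)}n<B/c$. □

Thus, under (3), two rounds cost $\Theta(n\log n/\mu^2)$ copies and three cost $\Theta(n\log\log n/\mu^2)$. No fixed number of rounds is optimal. Correlations in the noise change these rates by at most a constant factor. The range (3) extends almost to $\mu=1/n$, near which the second term of Theorem 1.2 takes over. It lies below the floor in [1, Theorem 1.1]; the filtering lemmas of [1] hold for every positive floor.

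Counting information does not give Theorem 1.1. A fixed frame has visibility $K$ with probability $2^{-\Theta(K^2)}$, so $O(\log^2n)$ well-chosen bits could point to a frame of visibility $\log n$. A first round of $xn/\mu^2$ copies can supply about $xn$ bits. We show that those bits nevertheless yield visibility only $O(x)$. Small $\mu$ matters here, since at high fidelity the update of [3] raises visibility without identifying any stabilizer.

### 1.1 Relationship to earlier work

For pure targets, nonadaptive single-copy learning needs $\Omega(n^2)$ copies [4, 5], while [3] attains $\Theta(n)$ copies using $\Theta(n)$ rounds. For inputs (1), Clifford shadows [6] and the fidelity gap in [1, Lemma 2.1] give a one-round learner with $O(n^2/\mu^2)$ copies. Stabilizer bootstrapping [7] and noise-robust Bell learning [8] measure pairs of copies. These works give no tradeoff between rounds and copies for noisy stabilizers.

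Certified filtering, its preservation of positivity, and the contraction of wrong mass by random directions come from [1, 2]. Theorem 1.2 runs these steps in parallel on a tower schedule. That schedule, and iterated-logarithm tradeoffs, are familiar from best-coin identification [9] and sparse set disjointness [10]. Other adaptivity tradeoffs are known in property testing [11] and Gaussian state tomography [12].

The main contribution is Theorem 1.1. Its proof borrows three general devices. Discarding hypotheses whose likelihood has become too large follows Raz [13]. Spread measures are the subgroup analogue of those in [14]. Extracting an overrepresented part so that the remainder is spread resembles the decompositions of [15].

## 2 Stabilizer counts and a martingale input

For a code $W$, let $p(W)=\mathbb P(W\le S)$ with $S$ uniform.

**Lemma 2.1 (Counts).** *Let $C$ be a code and $m=n-\dim C$. If $W\ge C$ and $h=\dim(W/C)$, then*

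$$p(W)/p(C)\le\min\big\{2^{-hm/2},\ 2^{-h(n+1-\dim W)}\big\}.\tag{4}$$

*For every frame $L$ and integer $K\ge0$,*

$$\mathbb P\big(\dim(S\cap L)\ge\dim C+K\ \big|\ C\le S\big)\le2^{-K(K-1)/2}.\tag{5}$$

*Proof.* Given $C\le S$, the quotient is a uniform target on $m$ logical qubits. It contains a given nonzero label with probability $1/(2^m+1)$, with a uniform sign. Iterating gives
$$p(W)/p(C)=\prod_{l=0}^{h-1}\frac1{2(2^{m-l}+1)},$$
which implies (4).

The labels of $L$ commuting with $C$ project to a logical Lagrangian. In the event (5), the logical target contains a $K$-dimensional subspace of it, up to signs. There are $\prod_{l<K}(2^{m-l}-1)/(2^{l+1}-1)$ such subspaces, each contained with probability $\prod_{l<K}(2^{m-l}+1)^{-1}$. The product is at most $\prod_{l<K}2^{-l}$. □

**Proposition 2.2 (Freedman [16, Theorem 1.6]).** *Suppose a martingale starts at zero, has increments of absolute value at most $H$, and has total conditional variance at most $V$. It reaches $\xi>0$ with probability at most $(eV/(\xi H))^{\xi/H}$.*

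We also use Ville's inequality: a nonnegative supermartingale starting at one ever exceeds $\lambda$ with probability at most $1/\lambda$.

## 3 Filtering in parallel rounds

Put $b_i=\log^{(r-i)}j$ for $1\le i\le r$. Since $b_{i+1}=2^{b_i}\ge3b_i/2$, we have $\sum b_i\le3j$ and $\sum1/b_i\le3$. Set $\bar w_1=1$ and $\bar w_i=b_i^{-2}$ for $i\ge2$.

Start with the prefix $D=\{I\}$. In round $i$, draw $\lceil60b_i\rceil$ independent uniform frames containing the labels of $D$. Measure each on

$$Q_i=\big\lceil800\,n\max(\bar w_i,\mu)/\mu^2\big\rceil$$

copies. For each frame, keep the $Q'$ outcomes equal to $+1$ on all of $D$. Accept each signed Pauli of that frame whose mean over the kept outcomes exceeds $\sqrt{24n/Q'}$. Adjoin all accepted Paulis to $D$. Abort if $Q'=0$ or the result is not a code.

The total number of copies is $O(nb_1/\mu^2+nj/\mu)$, and there are at most $183n$ frames.

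**Lemma 3.1 (One frame).** *Suppose $D\le S$. Put $q=\mathrm{Tr}(\rho\Pi_D)$ and $w=q-\mathrm{Tr}(\rho\Pi_S)$. If $w\le\bar w_i$, the accepted set of a frame $L$ is exactly $S\cap L$, except with probability $2^{n+2}e^{-12n}$.*

*Proof.* Paulis outside $\pm S$ have conditional mean zero. For $P\in S$ the conditional mean is $g/q$, where
$$g=|D|^{-1}\sum_{P'\in D}\mathrm{Tr}(\rho P'P).$$
By (1), $g\ge\mu$ and $q\ge\mu$. Separating the target from the other eigenstates also gives $g\ge q-2w$. Considering $q\le4w$ and $q>4w$ separately,

$$g^2/q\ge\mu^2/\big(4\max(w,\mu)\big).$$

Chernoff's bound gives $Q'\ge Q_iq/2$ except with probability $e^{-100n}$. Then $Q'(g/q)^2\ge100n$, so $g/q$ exceeds twice the threshold. By Hoeffding's bound, all empirical means are within the threshold of their expectations except with probability $2^{n+1}e^{-12n}$. □

*Proof of Theorem 1.2.* Consider first the ideal process that adjoins $S\cap L$ for each drawn frame. Suppose $m=n-\dim D\ge1$. A frame meets $S$ outside $D$ with probability $1-\prod_{l=1}^m(1+2^{-l})^{-1}\ge1/3$, by [1, (6)].

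Given this event, a uniform nontrivial element of $(S\cap L)/D$ is uniform among the nontrivial elements of $S/D$. This is because every linear automorphism of $S/D$ extends to a logical symplectic map. Hence, for any $D\le H<S$, the frame contains an element of $S\setminus H$ with probability at least $1/6$.

A surviving wrong eigenstate has eigenvalue $+1$ only on a proper subgroup of $S$. After round $i$, therefore, $\mathbb Ew\le(5/6)^{60b_i}\le2^{-15b_i}$. Markov's inequality gives $w\le\bar w_{i+1}$ except with probability $2^{-13b_i}$. These errors sum to less than $.01$.

In the last round, each frame enlarges a proper prefix with probability at least $1/6$. The expected number of frames needed to reach dimension $j$ is at most $6j$, so $60j$ frames fail with probability at most $.1$.

Couple the actual and ideal processes until their first difference. Lemma 3.1 adds total error at most $183n\,2^{n+2}e^{-12n}<.01$. □

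## 4 Exposure and likelihood ratios

We turn to Theorem 1.1. We may assume $\varepsilon\le1/2$. For a positive integer $x$, define

$$k_0=0,\qquad k_1=2^{15}x,\qquad k_{i+1}=2^{8k_i}\quad(i\ge1).$$

Until the end of Section 5 assume (3) and

$$k_r\le n^{\varepsilon/8}.\tag{6}$$

Take $n$ large in terms of $\varepsilon$. All $o(1)$ terms are uniform in the other parameters. Put

$$N=\lfloor xn/\mu^2\rfloor,\quad t_i=iN,\quad T=rN,\quad a=\lfloor n/50\rfloor,\quad J=\lfloor\sqrt n\rfloor,\quad\Lambda=\frac1{\mu n^{1+\varepsilon/2}}.$$

Since $r,x\le k_r\le n\le1/\mu$, we have

$$a\ge n/60,\qquad T\le\mu^{-5},\qquad\Lambda\ge\max(n^{\varepsilon/2},\mu^{-\varepsilon/3}),\qquad\log(T\Lambda)\le6n^{1/4}.\tag{7}$$

Fix the coins of a learner using at most $N$ copies. Pad each round to exactly $N$ copies. Let $L_t$ and $y_t$ be the frame and outcome at time $t$. Write $\mathbb P$ for the joint law of uniform $S$ and the outcomes on $\rho_S$. Write $\mathbb P_0,\mathbb E_0$ for the law on the maximally mixed state.

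For every code $W$ define

$$f_t(W)=1+\mu\!\!\sum_{I\ne P\in W\cap L_t}\!\!y_t(P),\qquad F_t(W)=\prod_{s\le t}f_s(W),\qquad\omega_t(W)=\mu^2\sum_{s\le t}\big(|W\cap L_s|-1\big).$$

We have $f_t(W)\ge1-\mu\ge1/2$, and $F_t(W)$ is a $\mathbb P_0$-martingale. The density of the first $t$ outcomes on $\rho_S$, relative to $\mathbb P_0$, is $F_t(S)$. We call $\omega_t(W)$ the *exposure* of $W$. For $W\le W'$, the difference $\omega_t(W')-\omega_t(W)$ is nonnegative and nondecreasing in $t$.

A code $U$ is *tame at time $t$* if two conditions hold for all $s\le t$. The first is

$$|U\cap L_s|\le\Lambda,\qquad\omega_s(U)\le n^{5/4}.\tag{8}$$

The second is

$$F_s(W')/F_s(W)\le2^{a+2(\omega_s(W')-\omega_s(W))}\tag{9}$$

whenever $W\le W'\le U$, $\dim W\le J$, and either $\dim W'\le J$ or $W'=U$.

**Lemma 4.1 (Exposure controls likelihood).** *With $\mathbb P$-probability $1-o(1)$, the following holds for every $t\le T$. If $U=S$ satisfies (8) for all $s\le t$, then $S$ is tame at time $t$.*

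*Proof.* Fix $S$. Let $A_s\le A'_s\le S\cap L_s$ be subgroups determined before outcome $s$. Then

$$\frac{f_s(A'_s)}{f_s(A_s)}=1+\frac{\mu}{f_s(A_s)}\sum_{P\in A'_s\setminus A_s}y_s(P).$$

On the white component of (2), the last term has mean zero, even given the outcome on $A_s$. On the target component, all these eigenvalues are $+1$ and $f_s(A_s)\ge1$. The conditional mean of the ratio is thus at most $1+\mu^2(|A'_s|-|A_s|)$. Consequently

$$\prod_{s\le t}\frac{f_s(A'_s)}{f_s(A_s)}\,e^{-\mu^2(|A'_s|-|A_s|)}\tag{10}$$

is a nonnegative supermartingale. It ever exceeds $2^a$ with probability at most $2^{-a}$.

There are too many subgroups for a direct union bound, so we describe them by their visible elements. A *script* $\sigma$ is a list of at most $J$ pairs $(s,l)$ of positive integers with $s\le T$ and $l\le\Lambda$. The pair names the $l$th element of $S\cap L_s$ in a fixed order, or $I$ if there is none. Let $W^\sigma_s$ be generated by the elements named at times up to $s$. It is determined before outcome $s$. Include one extra script with $W^\sigma_s=S$ for all $s$.

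For each pair of scripts, use $A'_s=W^{\sigma'}_s\cap L_s$ and $A_s=W^\sigma_s\cap A'_s$ in (10). By (7) there are $2^{O(n^{3/4})}$ pairs. With probability $1-o(1)$, none of these processes exceeds $2^a$.

Now suppose (8) holds through time $t$, and let $W\le S$ have dimension at most $J$. Scan $s=1,\dots,t$, recording elements of $W\cap L_s$ whenever they lie outside the group generated so far. This gives a script with $W^\sigma_s\cap L_s=W\cap L_s$ for all $s\le t$. The bound on (10) now gives (9). □

### 4.1 Stability of spread measures

A code $U\ge C$ is *$C$-admissible at time $t$* if it is tame at time $t$ and

$$\omega_t(W)-\omega_t(C)\le a\dim(W/C)\qquad(C\le W\le U).\tag{11}$$

Informally, no part of $U$ beyond $C$ has been measured enough to be identified. Admissibility passes to subgroups that contain $C$ and have dimension at most $J$.

A nonnegative measure $\pi$ on codes containing $C$ is *spread* if

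$$\pi\{U:U\ge W\}\le2^{-(n/3)\dim(W/C)}\qquad\text{for every code }W\ge C.$$

**Lemma 4.2 (Stability).** *Fix a code $C$ with $\dim C\le J/2$ and a spread measure $\pi$. Except with $\mathbb P_0$-probability $2^{-n^{2+\varepsilon/3}}$, every $t\le T$ satisfies*

$$\sum_{U\ C\text{-admissible at }t}\pi(U)F_t(U)\le2F_t(C).\tag{12}$$

*Proof.* We control the corresponding sums over all small extensions of $C$ at once. The bound at one dimension makes the variance small at the dimension below it.

Consider pairs $(W,B)$ with $W\ge C$, $\dim W\le J$, and $B$ an integer in $[0,ah]$, where $h=\dim(W/C)$. Let $\mathcal U_t(W,B)$ consist of the codes $U\ge W$ that are tame at time $t$ and satisfy

$$\omega_t(W')-\omega_t(W)\le B+a\dim(W'/W)\qquad(W\le W'\le U).\tag{13}$$

These sets decrease with $t$. Define

$$Z_t(W,B)=\sum_{U\in\mathcal U_t(W,B)}\pi(U)\frac{F_t(U)}{F_t(W)},\qquad z(W,B)=2^{1+2B-nh/6}.$$

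We show that $Z_t\le z$ for all pairs and times, except with the stated probability. The pair $(C,0)$ gives (12).

Spreadness gives $Z_0\le z/2$. If $\dim W=J$, then $h\ge J/2$, and (8)–(9) give the deterministic bound
$$Z_t\le2^{-nh/3+a+2n^{5/4}}\le z.$$

Let $\tau$ be the first time any pair violates its bound. Fix a pair with $\dim W<J$, and condition on a history with $\tau\ge t$. Let $\mathcal V$ be the set of $U\in\mathcal U_{t-1}(W,B)$ with $|U\cap L_t|\le\Lambda$. For signed Paulis $P\notin\pm W$ with label in $L_t$, put

$$\beta_P=\sum_{U\in\mathcal V,\ U\ni P}\pi(U)\frac{F_{t-1}(U)}{F_{t-1}(W)}.$$

These numbers are determined before outcome $t$. Since $\mathcal U_t(W,B)\subseteq\mathcal V$,

$$Z_t\le Z_{t-1}+\Delta_t,\qquad\Delta_t=\frac{\mu}{f_t(W)}\sum_P\beta_P\,y_t(P).$$

Under $\mathbb P_0$, each $y_t(P)$ in this sum is a uniform sign given the outcome on $W\cap L_t$. Hence $\Delta_t$ has conditional mean zero. Also $\sum_P\beta_P\le\Lambda Z_{t-1}\le\Lambda z$, so $|\Delta_t|\le2\mu\Lambda z$.

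Each coefficient is exponentially smaller than $z$. Suppose $\beta_P>0$, and set
$$W^+=\langle W,P\rangle,\qquad g=\lfloor\omega_{t-1}(W^+)-\omega_{t-1}(W)\rfloor.$$
By (13), $0\le g\le B+a$, and every $U$ contributing to $\beta_P$ belongs to $\mathcal U_{t-1}(W^+,B+a-g)$. Tameness of any such $U$ bounds $F_{t-1}(W^+)/F_{t-1}(W)$ by $2^{a+2g+2}$. Since $\tau\ge t$,

$$\beta_P\le2^{a+2g+2}\,z(W^+,B+a-g)=2^{3a+2-n/6}z\le2^{-n/12}z.$$

Eigenvalues with distinct labels are uncorrelated under $\mathbb P_0$, and $(\beta_P-\beta_{-P})^2\le\beta_P^2+\beta_{-P}^2$. The conditional variance of $\Delta_t$ is therefore at most

$$4\mu^2\sum_P\beta_P^2\le4\mu^2\Lambda\,2^{-n/12}z^2.$$

If this pair violates its bound at time $\tau\le T$, the martingale with increments $\Delta_t\mathbf 1_{\tau\ge t}$ reaches $z/2$. By Proposition 2.2 and (7), this has probability at most

$$\big(4eT\mu\,2^{-n/12}\big)^{1/(4\mu\Lambda)}\le2^{-n^{2+\varepsilon/2}/52}.$$

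There are at most $2^{n^2}$ pairs, so a union bound finishes the proof. □

## 5 The round-by-round ledger

The failure probability in Lemma 4.2 is small enough to cover every frame the learner might choose later. We apply the lemma to two families of measures, for all codes $C$ with $\dim C\le k_r$.

*Visible targets.* Fix a frame $L$ and an integer $0\le K\le n^{1/3}$. Give mass $2^{K(K-1)/2}p(U)/p(C)$ to each $n$-dimensional $U\ge C$ with $\dim(U\cap L)\ge\dim C+K$. The total mass is at most one by (5). By (4), the codes containing a given extension of $C$ by $h\ge1$ dimensions have mass at most $2^{n^{2/3}-h(n-k_r)/2}\le2^{-nh/3}$. The measure is spread, and (12) becomes

$$\sum_Up(U)F_t(U)\le2^{1-K(K-1)/2}\,p(C)F_t(C).\tag{14}$$

The sum is over those of the specified $U$ that are $C$-admissible at time $t$.

*Small extensions.* Fix integers $h\ge0$ and $1\le k\le k_r$ with $\dim C+h\le k$, and a list $\mathbf L$ of $h$ frames. Let $\mathcal T(C,\mathbf L)$ consist of the codes $U=\langle C,P_1,\dots,P_h\rangle$ with $\dim(U/C)=h$, where $P_l$ has its label in the $l$th frame. Give each mass $2^{-2k^2}p(U)/p(C)$.

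If such a $U$ contains $W\ge C$, with $\dim(W/C)=h'$, then it is generated by $W$ and $h-h'$ of the $P_l$. There are at most $2^h2^{(n+1)(h-h')}$ such codes. By (4) their total mass is at most $2^{-2k^2+h+hk-(n+1)h'}\le2^{-nh'}$. This measure is also spread, and (12) becomes

$$\sum_Up(U)F_t(U)\le2^{2k^2+1}\,p(C)F_t(C).\tag{15}$$

Here the sum is over the members of $\mathcal T(C,\mathbf L)$ that are $C$-admissible at time $t$.

Let $G_t$ be the event that all instances of (14) and (15) hold through time $t$. There are $2^{O(n^2k_r)}$ measures, so (6) and Lemma 4.2 give $\mathbb P_0(G_T^c)\le2^{-n^2}$. A target that is tame at time $t$ has $F_t(S)\le2^{a+2n^{5/4}}$. Changing measure at each time gives

$$\mathbb P\big(\exists t:\ S\text{ is tame at }t\text{ and }G_t\text{ fails}\big)\le T\,2^{a+2n^{5/4}-n^2}=o(1).\tag{16}$$

We next list the prefixes that the learner could have exposed. Let $\mathcal C_0$ contain only the trivial code. Let $\mathcal C_i$ consist of the codes $U$ with $\dim U\le k_i$ that have a *parent* $C\in\mathcal C_{i-1}$. This means that $U$ is $C$-admissible at time $t_{i-1}$ and

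$$\omega_{t_i}(U)-\omega_{t_i}(W)\ge a\qquad(C\le W<U).\tag{17}$$

The choice $U=C$ is allowed. Exposure depends only on frames, so $\mathcal C_i$ is determined before any outcome of round $i$ is seen.

**Lemma 5.1 (Mass of possible prefixes).** *Put $M_i=\sum_{U\in\mathcal C_i}p(U)F_{t_i}(U)$. Then $\mathbb E_0[M_i\mathbf 1_{G_{t_i}}]\le2^{6k_i^2}$ for $0\le i\le r$.*

*Proof.* We have $M_0=1$. For $i\ge1$, condition on a history of $i-1$ rounds satisfying $G_{t_{i-1}}$. The conditional mean of $M_i$ is $\sum_{U\in\mathcal C_i}p(U)F_{t_{i-1}}(U)$.

Let $U$ have parent $C$, and put $h=\dim(U/C)$. For $C\le W<U$, one time step contributes at most $\mu^22^{k_i}$ to (17). The fraction of times $s\le t_i$ with $U\cap L_s\not\le W$ is therefore at least

$$\frac a{\mu^22^{k_i}t_i}\ge\frac1{60\,ix\,2^{k_i}}\ge4^{-k_i}.$$

Draw $h$ independent uniform times in $[1,t_i]$, and let $\mathbf L$ list their frames. Adjoining one new generator from each frame in turn shows that $U\in\mathcal T(C,\mathbf L)$ with probability at least $2^{-2k_i^2}$.

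Average (15) over $\mathbf L$, with $k=k_i$ and $t=t_{i-1}$. Summing over $h$ and $C$ gives

$$\sum_{U\in\mathcal C_i}p(U)F_{t_{i-1}}(U)\le(k_i+1)2^{4k_i^2+1}M_{i-1}\le2^{5k_i^2}M_{i-1}.$$

The induction closes because $G_{t_i}\subseteq G_{t_{i-1}}$ and $6k_{i-1}^2\le k_i^2$. □

Let $\mathcal A_i$ be the event that $G_{t_i}$ holds, $S$ is tame at time $t_i$, and $\omega_{t_l}(S)\le ak_l$ for all $l\le i$. The event $\mathcal A_0$ is certain.

**Lemma 5.2 (Visibility after $i$ rounds).** *Let $L$ be any frame determined by the first $i\le r$ rounds. For integers $2\le u\le n^{1/4}$,*

$$\mathbb P\big(\mathcal A_i,\ \dim(S\cap L)\ge6k_i+u\big)\le2^{1-u^2/4}.\tag{18}$$

*Proof.* On $\mathcal A_i$, put $C_0=\{I\}$. For $l=1,\dots,i$, choose $C_l$ to maximize

$$\omega_{t_l}(W)-a\dim W\qquad\text{over }C_{l-1}\le W\le S.$$

The maximum is nonnegative by induction. Hence $a\dim C_l\le\omega_{t_l}(S)\le ak_l$.

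Comparison with larger groups gives (11), so $S$ is $C_l$-admissible at time $t_l$. Comparison with smaller groups gives (17) for $C_l$ over $C_{l-1}$. Moreover $C_l$ is $C_{l-1}$-admissible at time $t_{l-1}$, being a subgroup of $S$ of dimension at most $J$. Thus $C_l\in\mathcal C_l$ for every $l\le i$.

On $\mathcal A_i$, therefore, $S$ is $C$-admissible at time $t_i$ for some $C\in\mathcal C_i$. Set $K=5k_i+u\le n^{1/3}$. The event in (18) implies $\dim(S\cap L)\ge\dim C+K$.

Write its probability as the $\mathbb P_0$-expectation of $\sum p(S)F_{t_i}(S)$ over the targets for which it occurs. Apply (14) for each $C\in\mathcal C_i$, and then Lemma 5.1. The result is at most

$$2^{1-K(K-1)/2}\,\mathbb E_0[M_i\mathbf 1_{G_{t_i}}]\le2^{1+6k_i^2-K^2/4}\le2^{1-u^2/4}.\qquad□$$

**Proposition 5.3 (Tower bound).** *Assume (3) and (6), with $n$ large in terms of $\varepsilon$. On (2) with uniform $S$, an $r$-round Clifford-basis learner using at most $xn/\mu^2$ copies outputs a frame of visibility at least $7k_r$ with probability at most $1/10$.*

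*Proof.* We bound the probability of leaving the events $\mathcal A_i$. Put $u_*=\lfloor\frac12\log\Lambda\rfloor$. Every frame of round $i+1$ is determined by the first $i$ rounds, so (18) applies to it.

First exclude the event that, for some $i<r$, $\mathcal A_i$ holds and a frame of round $i+1$ has visibility at least $6k_i+u_*$. By (7), its probability is at most $T2^{1-u_*^2/4}=o(1)$. Outside this event, on $\mathcal A_i$, every frame of round $i+1$ satisfies

$$|S\cap L_t|\le2^{6k_i}\sqrt\Lambda\le k_r\sqrt\Lambda\le\Lambda.$$

The expectation of $|S\cap L_t|$, restricted to this part of $\mathcal A_i$, is at most

$$2^{6k_i}\Big(2+\sum_{u\ge2}2^{u+1-u^2/4}\Big)\le2^{6k_i+4}.$$

By Markov's inequality, round $i+1$ adds exposure at most $xn\,2^{6k_i+i+9}$, outside a further event of probability $2^{-i-5}$. In that case

$$\omega_{t_{i+1}}(S)\le a\big(k_i+k_12^{6k_i+i}\big)\le ak_{i+1}\le n^{5/4}.$$

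Thus (8) continues to hold for $S$. Lemma 4.1 and (16) then give $\mathcal A_{i+1}$, with total error $o(1)$ over all rounds. Summing, $\mathbb P(\mathcal A_r)\ge15/16-o(1)$.

Finally apply (18) to the output frame, with $i=r$ and $u=k_r\ge2^{15}$. □

*Proof of Theorem 1.1.* Let $A=\lceil64/\varepsilon\rceil$ and choose $c\le2^{-16}/A$. The hypotheses imply $n\ge2^{1/c}$, so decreasing $c$ makes $n$ as large as required above.

Put $b=\log^{(r-1)}j$ and $x=\lceil cb\rceil\le2cb$. Then $Ak_1\le b$. Since $Ak_{i+1}=A2^{8k_i}\le2^{Ak_i}$, induction gives $Ak_i\le\log^{(r-i)}j$ for $1\le i\le r$. In particular,

$$7k_r\le j,\qquad k_r=2^{8k_{r-1}}\le j^{8/A}\le n^{\varepsilon/8}.$$

A learner that finds $j$ stabilizers can extend their labels to a frame of visibility at least $j$. Proposition 5.3 bounds its success probability by $1/10$. □

## 6 Scope and reproducibility

The lower bound concerns the range (3) and measurements in one Clifford basis per copy. The frames within a round may be chosen in any correlated way, and postselection on a known prefix is included. The proof does not cover non-Clifford measurements or feed-forward within a single copy.

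The upper limit on $\mu$ enters through the union bound over all frames before (16). The optimal number of rounds at the larger floor $2^{-(\log n)^\gamma}$ of [1] is not determined here. Theorem 1.2 holds at that floor, but it does not retain the subexponential classical time of [1]. The constants have not been optimized.

## Statements and Declarations

*Data and code availability.* No data or computations are used in the proofs.

*AI assistance.* The results and text were produced by an AI system.
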